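# An Elementary Proof of the Quality Guarantee of LCCS-LSH

Claude

*Autonomous unpublished manuscript*

## Abstract

LCCS-LSH, due to Lei, Huang, Kankanhalli, and Tung, is a Locality-Sensitive Hashing (LSH) scheme that ranks $n$ objects by their Longest Circular Co-Substring (LCCS) with the query, using hash strings of length $m$. Their main theorem states that an explicit number $\lambda=O(m^{1-1/\rho}n)$ of candidates answers a near neighbor query with probability at least $1/4$. Its proof uses extreme value theory and the central limit theorem. We give a short proof from one elementary bound on runs and Markov's inequality. It holds for all $m$ and $n$, needs no independence between objects, and uses $4\lambda$ candidates. Some correction is necessary: we show that the printed constant is false for the published search algorithm because of ties. We recover the printed $\lambda$ for large $m$, the regime of the original proof, when ties are broken by collision number.

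## 1 Introduction

Near neighbor search asks for an object close to a query $q$ in a database $\mathcal D$ of $n$ objects. In high dimensions, LSH [6] solves an approximate version of this problem. It uses random hash functions under which a close object collides with $q$ with probability at least $p_1$, and a far one with probability at most $p_2<p_1$. The cost is governed by $\rho=\ln(1/p_1)/\ln(1/p_2)$.

**Prior Work.** Lei et al. [8] evaluate $m$ hash functions, arrange them on a cycle, and verify the objects with the longest runs of collisions with $q$. Their Theorem 5.1 states that this scheme succeeds with probability at least $1/4$ when the number of candidates is

$$\lambda=m^{1-1/\rho}\,n\,(1-p_1)^{-1/\rho}(1-p_2)(\ln 2)^{1/\rho}/p_2. \tag{1}$$

Their proof lets $m$ and $n$ grow and approximates the run length by the extreme value theorem of Gordon et al. [4]. It then applies the central limit theorem to the far objects and multiplies two probabilities of $1/2$. These last two steps treat different objects as independent. However, all objects share the same hash functions, and the definition of an LSH family provides no such independence.

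**Our Method.** We count each run together with the non-collision just before it. Two occurrences of this pattern cannot overlap, and occurrences in disjoint places are independent. Thus, a close object is at least as likely to contain the pattern as it would be if its $m$ possible locations were independent. For the far objects, an expected count suffices. No limit law is needed.

**Contributions.** Table 1 lists the results. Theorem 3.1 is the simple proof of the guarantee, and Section 3 contains all of it. The other two theorems concern only the leading constant. Theorem 4.1 shows that the statement in [8] cannot be proved verbatim for the algorithm given there. Theorem 4.2 proves it, with exactly the value (1), for an LCCS search with a specified tie rule.

**Table 1: Success probability of LCCS-LSH**

| Result | Candidates | Ties | Hash length | Success probability |
|---|---|---|---|---|
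| Theorem 3.1 | $\lceil4\lambda\rceil$ | any rule | every $m$ | at least $1/4$ |
| Theorem 4.1 | $\lceil\lambda\rceil$ | Algorithm 2 of [8] | every $m\ge200$ | can be below $10^{-4}$ |
| Theorem 4.2 | $\lceil\lambda\rceil$ | by collision number | $m\ge m_0(p_1,p_2)$ | more than $1/4$ |

**Organization.** Section 2 fixes the setting, Section 3 proves the guarantee, and Section 4 studies its constant. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Settings

Fix a metric $Dist$, a radius $R>0$, a ratio $c>1$, and a query $q$. An object $o$ is *close* if $Dist(o,q)\le R$ and *far* if $Dist(o,q)>cR$.

**Definition 2.1** ($(R,c)$-NNS): If $\mathcal D$ contains a close object, the answer must be an object that is not far. If all objects are far, the answer must be empty.

**Definition 2.2** (LSH Family): A distribution $\mathcal H$ on hash functions is $(R,cR,p_1,p_2)$-sensitive if, for every query $q$, the probability that $h(o)=h(q)$ is at least $p_1$ for close $o$ and at most $p_2$ for far $o$.

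As Equation (1) requires, we take $0<p_2<p_1<1$.

### 2.2 The LCCS-LSH Scheme

Draw $h_1,\dots,h_m$ independently from $\mathcal H$, and read positions modulo $m$. Position $i$ is a *hit* for $o$ if $h_i(o)=h_i(q)$, and a *miss* otherwise. A *run* is a cyclic interval of hits. Let $L(o)\in\{0,\dots,m\}$ be the length of the longest run, which is the LCCS length of [8]. Let $\#Col(o)$ be the total number of hits.

**Definition 2.3** ($k$-LCCS Search): A $k$-LCCS search selects $\min(k,n)$ objects, called candidates, such that no other object has a larger value of $L$ than a candidate. Ties may be broken arbitrarily.

The scheme reports the nearest candidate unless that candidate is far, in which case it reports nothing. Hence it can fail only if a close object exists and every candidate is far. From now on, we fix a close object $o^*\in\mathcal D$.

## 3 Theoretical Analysis

### 3.1 Circular Runs

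**Lemma 3.1:** *Let $L$ be the length of the longest run among $m$ independent trials on a cycle, each a hit with probability $p$. For an integer $0\le t<m$, let $\mu=m(1-p)p^t$. Then*

$$1-e^{-\mu}\;\le\;\Pr[L\ge t]-p^m\;\le\;\mu .$$

*Proof.* Let $E_i$ be the event that position $i$ is a miss and the next $t$ positions are hits. Call these $t+1$ positions its window. We have $L\ge t$ exactly when all positions are hits or some $E_i$ occurs, and these two cases are exclusive. So the middle term is $\Pr[\bigcup_iE_i]$, which is at most $\mu$.

If the windows of two different events overlap, one contains the first position of the other, and the events contradict each other there. Let $N_i$ be the event that none of $E_1,\dots,E_i$ occurs. Let $N'\supseteq N_{i-1}$ exclude only those $E_j$, $j<i$, whose windows are disjoint from that of $E_i$. Then

$$\Pr[E_i\cap N_{i-1}]=\Pr[E_i\cap N']=\Pr[E_i]\Pr[N']\ge\frac{\mu}{m}\Pr[N_{i-1}].$$

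Thus $\Pr[N_i]\le(1-\mu/m)\Pr[N_{i-1}]$, and $\Pr[N_m]\le e^{-\mu}$. ∎

### 3.2 Quality Guarantee

For real $y$ and $i\in\{1,2\}$, write $\mu_i(y)=m(1-p_i)p_i^{\,y}$. Define $x$ by the first equation below. Since $p_2=p_1^{1/\rho}$, the second is Equation (1):

$$\mu_1(x)=\ln2,\qquad \lambda=n\,\mu_2(x-1). \tag{2}$$

For the analysis only, use independent coins to turn hits of $o^*$ into misses, and misses of far objects into hits, so that the hit probabilities become exactly $p_1$ and $p_2$. The $m$ positions remain i.i.d. Denote the resulting longest run lengths by $L^*\le L(o^*)$ and $L_o\ge L(o)$.

Say that a far object $o$ *displaces* $o^*$ if $o$ is a candidate and $o^*$ is not. This implies $L_o\ge L^*$. When a $k$-LCCS search fails, $k$ far objects displace $o^*$. Hence, by Markov's inequality, for every $t$,

$$\Pr[\text{success}]\ge\Pr[L^*\ge t]-\frac1k\sum_{o\text{ far}}\Pr[L^*\ge t\text{ and }o\text{ displaces }o^*]. \tag{3}$$

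**Theorem 3.1:** *For every $(R,cR,p_1,p_2)$-sensitive family, all $m,n,k\ge1$, and any tie rule, LCCS-LSH with $k$ candidates answers the $(R,c)$-NNS with probability at least $1/2-\lambda/k$. In particular, $\lceil4\lambda\rceil$ candidates give probability at least $1/4$.*

*Proof.* We may assume $2\lambda<k<n$, as the claim is otherwise trivial. Then $x\ge0$, because $x<0$ would give $\lambda\ge n\mu_1(x)>n/2$. Also $x<m$, because

$$\mu_1(m)\le m(1-p_1)e^{-m(1-p_1)}\le 1/e<\ln2 .$$

So Lemma 3.1 applies with $t=\lfloor x\rfloor$. By (2), $\mu_1(t)\ge\ln2$ and $n\mu_2(t)\le\lambda$.

For the close object, the lemma gives $\Pr[L^*\ge t]\ge 1/2+p_1^m$. For a far object, $p_2<p_1$ implies $p_2^m/\mu_2(t)\le p_1^m/\mu_1(t)\le2p_1^m$, so the lemma gives

$$n\Pr[L_o\ge t]\le n\mu_2(t)+np_2^m\le\lambda(1+2p_1^m).$$

By (3), the success probability is at least $(1/2-\lambda/k)(1+2p_1^m)$. ∎

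*Remarks.* The factor $4$ changes none of the asymptotic bounds that [8] derives from $\lambda$. For example, $m=\Theta(n^\rho)$ still needs only $O(n^\rho)$ candidates.

The proof also works with any $v\ge\ln2$ in place of $\ln2$. With $\lambda_v=\lambda(v/\ln2)^{1/\rho}$ and $k>2\lambda_v$, it gives success probability at least $1-e^{-v}-\lambda_v/k$. Thus a single index attains any fixed success probability below $1$ with $\lceil O(\lambda)\rceil$ candidates.

## 4 The Leading Constant

### 4.1 The Effect of Ties

Algorithm 2 of [8] keeps a lexicographically sorted list of the hash strings for each cyclic shift. It walks outward from the position of the query in these lists, keeps every object it visits, and stops once it has $k$ objects.

**Theorem 4.1:** *For every $m\ge200$, there are arbitrarily large instances with $p_1=0.9$ and $p_2=0.899$ on which this algorithm, with $k=\lceil\lambda\rceil$, succeeds with probability less than $10^{-4}$.*

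*Proof.* Use Hamming distance in dimension $1000s$, and let $h$ read a uniformly random coordinate. This family is $(R,cR,0.9,0.899)$-sensitive for $R=100s$ and $cR=101s-1/2$.

Let $q=0$, and fix a set $Z$ of $900s$ coordinates. The object $o^*$ is $0$ on $Z$ and $2$ elsewhere. For each $Z'\subset Z$ of size $899s$, add a far object that is $0$ on $Z'$ and $1$ elsewhere. Only $o^*$ is a correct answer. With $r=p_2/p_1=899/900$, Equation (2) gives

$$\lambda=n\,r^x\,\frac{(1-p_2)\ln2}{(1-p_1)p_2}<0.78\,n\,r^x .$$

For $m\ge200$, we have $0<x<m-91$. By Lemma 3.1,

$$\Pr[L(o^*)>x+90]\le0.9^{90}\ln2+0.9^m<10^{-4}.$$

Suppose that $L(o^*)\le x+90$, and consider any shift. The shifted string of $o^*$ begins with $\ell\le x+90$ zeros followed by a $2$. Whenever $Z'$ contains the coordinates read at these $\ell$ positions, the corresponding far string begins with $\ell$ zeros followed by a $1$. It therefore lies strictly between the query and $o^*$ in the sorted list.

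The fraction of far objects with this property is at least

$$\prod_{j=0}^{\lfloor x\rfloor+89}\frac{899s-j}{900s-j}.$$

As $s\to\infty$, this product tends to $r^{\lfloor x\rfloor+90}\ge0.9\,r^x$. So for large $s$, more than $\lceil\lambda\rceil$ far objects separate $o^*$ from the query in every list, and the algorithm never reaches $o^*$. ∎

### 4.2 Quality Guarantee with $\lambda$ Candidates

In the instance above, far objects tie with $o^*$ by sharing its longest run. We now show that a *strictly longer* run of a far object gives almost no advantage of this kind. We keep the notation and the modified hits of Section 3.2.

**Lemma 4.1:** *Let $o$ be far and $1\le\ell<m/3$. Let $A$ be the event that $o$ has a miss at a given position, followed by $\ell+1$ hits. Then $\Pr[L^*=\ell\mid A]\le\Pr[L^*=\ell]+\varepsilon_\ell$, where*

$$\varepsilon_\ell=(2\ell+2)p_1^{\ell+1}+2\sum_{j=0}^{\ell}\frac{p_1^{\ell-j-1}}{j+1}\;\longrightarrow\;0\qquad(\ell\to\infty).$$

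*Proof.* Let $A$ concern the positions $W=\{0,\dots,\ell+1\}$, with the miss at $0$. Conditioning on $A$ leaves the positions independent and changes their laws only in $W$. Under this conditioning, $o^*$ has a common hit probability $a$ at positions $1,\dots,\ell+1$.

Couple the unconditioned hit pattern $X$ of $o^*$ with its conditioned pattern $X'$ so that they agree outside $W$. If the longest run has length $\ell$ in $X'$ but not in $X$, then one of the following holds:

1. $X$ has a run of length $\ell+1$ that meets $W$.
2. $X'$ has a run of length $\ell$, bounded by two misses, that meets $W$.

The first case has probability at most $(2\ell+2)p_1^{\ell+1}$.

In the second case, let $j$ be the number of positions of the run in $\{1,\dots,\ell+1\}$. Each $j\in\{0,\dots,\ell\}$ allows at most two placements. In each placement, a bounding miss lies in $\{1,\dots,\ell+1\}$, and at least $\ell-j-1$ hits lie outside $W$. Its probability is therefore at most $(1-a)a^jp_1^{\ell-j-1}$. Finally, $(j+1)(1-a)a^j\le(1-a)\sum_{i=0}^{j}a^i\le1$, which gives the stated bound. Splitting the sum at $j=\ell/2$ shows that $\varepsilon_\ell\to0$. ∎

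**Theorem 4.2:** *Suppose that ties in $L$ are broken in favor of larger $\#Col$. For every $(R,cR,p_1,p_2)$-sensitive family and every $n$, LCCS-LSH with $\lceil\lambda\rceil$ candidates answers the $(R,c)$-NNS with probability at least*

$$1-\frac1{2\ln2}-o(1)=0.278\ldots-o(1)\qquad(m\to\infty).$$

*The error term depends only on $m,p_1,p_2$. In particular, the probability exceeds $1/4$ for $m\ge m_0(p_1,p_2)$.*

*Proof.* We apply (3) with $t=\lfloor x\rfloor=\Theta(\log m)$.

Call a far object $o$ *exceptional* if $L_o>m/3$ or $\#Col(o)\ge\#Col(o^*)$. The first event has probability at most $mp_2^{m/3}$. For the second, Hoeffding's inequality [5] says that a sum of $m$ independent variables in $[-1,1]$, each with mean at least $\Delta>0$, is nonpositive with probability at most $e^{-m\Delta^2/2}$. Here $\Delta=p_1-p_2$. Since $n/\lambda$ grows only polynomially in $m$, exceptional objects contribute $o(1)$ to (3).

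If a non-exceptional object $o$ displaces $o^*$, the tie rule forces $L^*<L_o\le m/3$. When $L^*=\ell$, the event $A$ of Lemma 4.1 then occurs at one of the $m$ positions. So this displacement, together with $L^*=\ell$, has probability at most $\mu_2(\ell+1)(\Pr[L^*=\ell]+\varepsilon_\ell)$.

For $\ell\ge t$, Equation (2) gives

$$n\mu_2(\ell+1)/\lambda=p_2^{\ell+2-x}\le p_1^{\ell+1-x}.$$

The terms involving $\varepsilon_\ell$ thus contribute at most $\sup_{\ell\ge t}\varepsilon_\ell/(1-p_1)=o(1)$. Hence

$$\Pr[\text{success}]\ge\sum_{\ell\ge t}\Pr[L^*=\ell]\,(1-p_1^{\ell+1-x})-o(1)=\int_0^1\Pr[p_1^{L^*+1-x}<u]\,du-o(1). \tag{4}$$

For $p_1^{m-x}<u<1$, write $u=p_1^{y-x}$ with $x<y<m$. The event in the integral is then $L^*\ge\lfloor y\rfloor$. Since $\mu_1(\lfloor y\rfloor)\ge u\ln2$, Lemma 3.1 shows that its probability is at least $1-2^{-u}$. The theorem follows from $p_1^{m-x}=o(1)$ and $\int_0^1(1-2^{-u})\,du=1-1/(2\ln2)$. ∎

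*Remarks.* Suppose that, as the original proof implicitly assumes, the hits of $o^*$ are independent of those of each far object. Then neither Lemma 4.1 nor the tie rule is needed. Indeed,

$$\Pr[L^*=\ell,\ L_o\ge\ell]\le\Pr[L^*=\ell]\,(\mu_2(\ell)+p_2^m),$$

and $n\mu_2(\ell)/\lambda\le p_1^{\ell+1-x}$ for $\ell\ge t$. So (4) follows directly from (3), and the printed $\lambda$ suffices for large $m$ under any tie rule.

The tie rule of Theorem 4.2 compares the hash strings of all objects tied at the cutoff, and we claim no bound on the time this takes. Theorem 3.1 needs no such step.

## 5 Related Work

The scheme, the formula for $\lambda$, and the median threshold $x$ are due to Lei et al. [8]. We know of no other proof of their guarantee. Finding a close object with constant probability while controlling far objects by Markov's inequality is the classical LSH argument of Indyk and Motwani [6]. Christiani [2] gives a clear account of it and extends it to other frameworks that reuse hash values. Ranking by collision number comes from Gan et al. [3].

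The probabilistic tools are also known. Marking a run by the preceding miss is the standard declumping device; see Arratia et al. [1]. The lower bound in Lemma 3.1 is a circular form of the known inequality $\Pr[L<t]\le(1-(1-p)p^t)^{m-t+1}$ for trials on a line, proved for example in [7, Lemma 2]. The same conditioning step appears there and, for general events, in Lu and Székely [9, Theorem 2]. Resampling a window, as in Lemma 4.1, is a familiar coupling from Poisson approximation. Our contribution is the finite analysis of LCCS-LSH by these tools, together with the two results on its constant.

## 6 Conclusion

The $O(m^{1-1/\rho}n)$ guarantee of LCCS-LSH follows, for all $m$ and $n$, from a bound on non-overlapping patterns and Markov's inequality. The printed constant fails for the published algorithm. Multiplying it by four repairs the statement for every tie rule, and breaking ties by collision number restores the printed value for large $m$.
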